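# THE LAGRANGE MULTIPLIERS THEOREM FOR COMMUTATIVE FRÉCHET ALGEBRAS AND THE OKA PROPERTY

Claude

*Autonomous unpublished manuscript*

## Introduction

For continuously differentiable mappings of Banach spaces, Lusternik [13] derived tangent directions and Lagrange multipliers from the surjectivity of the derivative at one point. Altman [2] reached these conclusions in locally convex metric spaces by imposing estimates on a whole neighborhood. The surjection theorems of [3], [7], [8] also rest on estimates and give sufficient conditions. Here we look for conditions which are necessary as well.

We consider finite systems $P(x)=0$ whose unknowns lie in a commutative Fréchet algebra. The mapping $P\colon\mathbb C^n\to\mathbb C^m$ is entire and has rank $m$ on its complex zero set $Z$. At every solution the derivative then has a continuous linear right inverse, but this does not decide the question. In the algebra of entire functions, the multipliers theorem is true for $x^2+y^2=1$ and false for $x^3+y^3=1$.

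Our main result is that *the multipliers theorem holds for $P$ in all multiplicatively convex algebras of this kind if and only if $Z$ is an Oka manifold*. For real $P$ the same criterion holds in real algebras. It is enough to test the theorem at one point of one algebra, so that a global approximation property of $Z$ follows from a first order optimality condition.

Two further theorems complete this result. If $P$ is a polynomial, multiplicative convexity is dropped, and side conditions given by closed ideals are admitted, then the criterion becomes Gromov's algebraic ellipticity over the field of scalars. We also determine the complex multiplicatively convex algebras in which the theorem holds for all entire constraints of full rank with coefficients in the algebra. Each criterion concerns a whole class of algebras or of constraints, not a single pair of them.

We use the Oka principle [4] and a theorem of Kusakabe [10]. The real case requires a construction of real sprays, which is given in the Appendix.

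## 1. Tangent directions in Fréchet algebras

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. By a *Fréchet algebra* we mean a commutative $\mathbb K$-algebra $A$ with unit, complete and Hausdorff for a sequence of seminorms

$$\|x\|_0\le\|x\|_1\le\dots,\qquad \|xy\|_k\le C_k\|x\|_{k+p(k)}\|y\|_{k+p(k)}.$$

It is *multiplicatively convex*, or *m-convex*, if the seminorms can be chosen with $C_k=1$ and $p(k)=0$. An example is the algebra $\mathcal O(X)$ of holomorphic functions on a complex manifold $X$.

A holomorphic mapping is *real* if $f(\bar z)=\overline{f(z)}$. The words "over $\mathbb K$" mean "real" if $\mathbb K=\mathbb R$, and impose nothing if $\mathbb K=\mathbb C$. To *symmetrize* $f$ is to replace it by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$.

Let $P\colon\mathbb C^n\to\mathbb C^m$ be an entire mapping over $\mathbb K$ such that

$$\operatorname{rank}P'(z)=m\quad\text{on}\quad Z=[z\in\mathbb C^n\colon P(z)=0].\tag{1.1}$$

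If $A$ is m-convex, or if $P$ is a polynomial, the Taylor series of $P$ defines a smooth mapping $P\colon A^n\to A^m$. By (1.1) and Cartan's Theorem B, the following statements hold.

(i) Every holomorphic function on $Z\times\mathbb C^N$ extends to an entire function. The entire functions vanishing on $Z\times\mathbb C^N$ form the ideal generated by the components of $P$.

(ii) There is an entire matrix $B(z)$ with $P'(z)B(z)=\mathrm{id}$ on $Z$. Thus $\Pi(z)=\mathrm{id}-B(z)P'(z)$ is a projection onto $T_zZ$.

Symmetrization gives these statements over $\mathbb K$. If $P$ is a polynomial, they also hold for polynomial functions, by the Nullstellensatz and the Jacobian criterion.

By (i), a holomorphic function over $\mathbb K$ on $Z\times\mathbb C^N$ can be evaluated at $(x,y)\in A^n\times A^N$ whenever $P(x)=0$, and identities between such functions are preserved. If $A$ is not m-convex, we do this only for polynomials. In particular, $B(x_0)$ is a right inverse of $P'(x_0)$ at every solution $x_0$.

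Let $I$ be a closed ideal of $A$. We admit the side condition $x-x_0\in I^n$, which may express interpolation or boundary conditions. It is void if $I=A$.

DEFINITION 1.1. Let $P(x_0)=0$. An element $h\in I^n$ is a *tangent direction at* $x_0$ if for all small real $\tau$ there are $\eta(\tau)\in I^n$ with

$$P\big(x_0+\tau h+\eta(\tau)\big)=0,\qquad \|\eta(\tau)\|_k/\tau\to0\quad\text{as }\tau\to0,\ \text{for every }k.$$

In [2] the last relation is required for one seminorm.

DEFINITION 1.2. The manifold $Z$ is *Oka* if every holomorphic mapping into $Z$ from a neighborhood of a compact convex set $K\subset\mathbb C^d$, $d\ge1$, is a uniform limit on $K$ of entire mappings $\mathbb C^d\to Z$.

A *spray* is a holomorphic mapping $S\colon Z\times\mathbb C\to Z$ with $S(z,0)=z$. Its *velocity* is the vector field $\partial_tS(z,0)$. For polynomial $P$, we call $Z$ *algebraically elliptic over* $\mathbb K$ if the velocities of the polynomial sprays over $\mathbb K$ span $T_zZ$ at every $z\in Z$.

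If the sprays $S_1,S_2$ have velocities $V_1,V_2$, and $f$ is a holomorphic function on $Z$, then the sprays

$$S_2\big(S_1(z,t),t\big),\qquad S_1\big(z,f(z)t\big)\tag{1.2}$$

have velocities $V_1+V_2$ and $fV_1$.

THEOREM 1.1. *Let $P$ satisfy* (1.1). *Suppose that either $A$ is m-convex and $Z$ is Oka, or $P$ is a polynomial and $Z$ is algebraically elliptic over $\mathbb K$. If $P(x_0)=0$, $h\in I^n$ and $P'(x_0)h=0$, then $h$ is a tangent direction at $x_0$. Moreover, $\eta$ can be chosen as an everywhere convergent power series in $\tau$.*

Proof. In the first case, every holomorphic vector field on $Z$ over $\mathbb K$ is the velocity of a spray over $\mathbb K$, by Theorem 1 of the Appendix.

In the second case, finitely many polynomial velocities span all the tangent spaces, since $Z$ is quasi-compact in the Zariski topology. They generate the module of polynomial vector fields, by Nakayama's lemma. By symmetrization of the coefficients and (1.2), every polynomial vector field over $\mathbb K$ is then the velocity of a polynomial spray over $\mathbb K$.

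In either case, let $S_i$ be such a spray whose velocity is the $i$th column of $\Pi$, and put

$$x(\tau)=S_n\big(\dots S_2(S_1(x_0,\tau h_1),\tau h_2)\dots,\tau h_n\big).$$

Then $P(x(\tau))=0$. Since $S_i(z,t)-z$ is divisible by $t$, we have $x(\tau)-x_0\in I^n$. Finally, $x(0)=x_0$ and $x'(0)=\Pi(x_0)h=h$. Thus $\eta(\tau)=x(\tau)-x_0-\tau h$ has the required properties.

Sprays and their composition were introduced by Gromov [6]. For $\mathbb K=\mathbb C$, composing finitely many sprays with separate parameters shows that our algebraic ellipticity agrees with his. Oka manifolds are treated in [4].

## 2. The Lagrange multipliers theorem and its converse

Let $F$ be a real-valued functional on a neighborhood $U$ of a solution $x_0$, and suppose that

$$F(x_0)=\min\{F(x)\mid x\in U,\ P(x)=0,\ x-x_0\in I^n\}.\tag{2.1}$$

We assume that there is a continuous real-linear functional $F'(x_0)$ such that

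$$[F(x_0+\tau y)-F(x_0)]/\tau\to F'(x_0)h\quad\text{as }\tau\to0,\ y\to h.\tag{2.2}$$

We say that the *multiplier rule* holds for (2.1) if there is a continuous real-linear functional $l$ on $A^m$ with

$$F'(x_0)h=l\big(P'(x_0)h\big)\quad\text{for all }h\in I^n.\tag{2.3}$$

We shall need the following criterion of Kusakabe [10].

(K) *Suppose that for every holomorphic mapping $f$ into $Z$ from a neighborhood of a compact convex set $K\subset\mathbb C^d$ there are a neighborhood $W$ of $K$ and a holomorphic $s\colon W\times\mathbb C^N\to Z$ such that $s(w,0)=f(w)$ and $\partial_ts(w,0)$ maps $\mathbb C^N$ onto $T_{f(w)}Z$ for $w\in W$. Then $Z$ is Oka.*

THEOREM 2.1. *Let $P$ be an entire mapping over $\mathbb K$ satisfying* (1.1). *The following conditions are equivalent.*

(a) *$Z$ is an Oka manifold.*

(b) *For every m-convex Fréchet algebra over $\mathbb K$, every closed ideal $I$ and every solution $x_0$, all $h\in I^n$ with $P'(x_0)h=0$ are tangent directions.*

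(c) *The multiplier rule holds for every problem* (2.1), (2.2) *in every m-convex Fréchet algebra over $\mathbb K$.*

(d) *The multiplier rule holds for those problems* (2.1) *in which $A=I=\mathcal O(Z\times\mathbb C)$, $x_0(z,t)=z$, and $F$ is the real part of a continuous polynomial.*

Proof. Theorem 1.1 shows that (a) implies (b). If $h$ is a tangent direction, then (2.1) and (2.2), with $\tau$ of both signs, give $F'(x_0)h=0$. Hence (b) gives $F'(x_0)\Pi(x_0)h=0$ for all $h\in I^n$. This is (2.3) with $l=F'(x_0)B(x_0)$, so (b) implies (c). Condition (d) is a special case of (c).

Assume (d). In the algebra $\mathcal O(Z\times\mathbb C)$ the solutions are the holomorphic mappings $G\colon Z\times\mathbb C\to Z$. They need not satisfy $G(z,0)=z$.

Let $z_0\in Z$, and let $E$ be a proper complex subspace of $T_{z_0}Z$. We claim that there are solutions $G$ arbitrarily close to $x_0$ with

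$$\partial_tG(z_0,0)\notin\partial_zG(z_0,0)E.\tag{2.4}$$

Choose a basis $e_1,\dots,e_r$ of $E$ and a column $V$ of $\Pi$ with $V(z_0)\notin E$. Let $\omega$ be an alternating complex $(r+1)$-form on $\mathbb C^n$ with $\omega(V(z_0),e_1,\dots,e_r)=1$. For $G\in A^n$ put

$$F(G)=\operatorname{Re}\omega\big(\partial_tG(z_0,0),\ \partial_zG(z_0,0)e_1,\dots,\partial_zG(z_0,0)e_r\big).$$

If the claim is false, then $F$ vanishes at all solutions near $x_0$, so that (2.1) holds. But $h(z,t)=tV(z)$ satisfies $P'(x_0)h=0$ and $F'(x_0)h=1$. This contradicts (2.3) and proves the claim.

Let $L_0\subset Z$ be compact. Choose a compact neighborhood $L$ of $L_0$ and a relatively compact open set $\Omega\supset L$ in $Z$. In the space of holomorphic mappings $Z\to Z$, the identity has an open neighborhood $\mathcal N$ such that every $\varphi\in\mathcal N$ is biholomorphic on $\Omega$ onto its image and satisfies $\varphi(\operatorname{int}L)\supset L_0$.

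Starting from $H_0(z)=z$, we construct mappings

$$H_N(z,t_1,\dots,t_N)=G_N\big(H_{N-1}(z,t_1,\dots,t_{N-1}),t_N\big),$$

where the $G_N$ are solutions and $\varphi_N=H_N(\cdot,0)\in\mathcal N$. On $\Omega$ define the vector fields

$$V_j=(d\varphi_N)^{-1}\,\partial_{t_j}H_N(\cdot,0),\qquad j\le N.$$

By the chain rule, $V_j$ does not depend on $N\ge j$.

Suppose that $V_1,\dots,V_{N-1}$ span a proper subspace $E_0$ of $T_yZ$ at some $y\in L$. Choose $G_N$ by (2.4), with $z_0=\varphi_{N-1}(y)$ and $E=d\varphi_{N-1}(y)E_0$, and so close to $x_0$ that $\varphi_N\in\mathcal N$. Then $V_N(y)\notin E_0$.

Each step therefore enlarges, at some point of $L$, the subsheaf of the tangent sheaf of $\Omega$ generated by the $V_j$. An increasing sequence of coherent subsheaves of a coherent sheaf is stationary on compact sets [5]. Hence the process stops, and for some $N$ the fields $V_1,\dots,V_N$ span $T_yZ$ for all $y\in L$.

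Now let $f$ and $K$ be as in (K). Take $L_0=f(K)$ and put

$$s(w,t)=H_N\big((\varphi_N|_\Omega)^{-1}(f(w)),\,t\big)$$

for $w$ near $K$ and $t\in\mathbb C^N$. This mapping has the properties required in (K), and (a) follows.

Without m-convexity, entire functions need not operate in $A$, and the answer changes.

THEOREM 2.2. *Let $P$ be a polynomial mapping over $\mathbb K$ satisfying* (1.1). *The multiplier rule holds for every problem* (2.1), (2.2), *in every Fréchet algebra over $\mathbb K$ and for every closed ideal $I$, if and only if $Z$ is algebraically elliptic over $\mathbb K$. Otherwise it fails for some linear $F$.*

Proof. Sufficiency follows from Theorem 1.1 as above.

Suppose that the velocities of the polynomial sprays over $\mathbb K$ do not span $T_{z_0}Z$. Then there are a complex linear form $\lambda$ on $\mathbb C^n$ which annihilates their values at $z_0$, and a column $V$ of $\Pi$ with $\lambda(V(z_0))=1$. Let $L\subset Z$ be a compact set with interior points in each of the finitely many components of $Z$. For an entire mapping $x(z,t)$ into $\mathbb C^n$ put

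$$F(x)=\operatorname{Re}\lambda\big(\partial_tx(z_0,0)\big),\qquad R(x)=\max_{z\in L,\ |t|\le1}\big(|P(x(z,t))|+|x(z,0)-z|\big).$$

If $x$ is a polynomial over $\mathbb K$ and $R(x)=0$, then its restriction to $Z\times\mathbb C$ is a spray by the identity theorem. Hence $F(x)=0$.

Write $|x|_1$ for the sum of the moduli of the coefficients of $x$. By compactness, there are numbers $1=\delta_0\ge\delta_1\ge\dots>0$ such that, for polynomials over $\mathbb K$ and $d\ge1$,

$$\deg x\le d,\quad |x|_1\le d,\quad R(x)<\delta_d\qquad\text{imply}\qquad|F(x)|<1/d.\tag{2.5}$$

Put $w(d)=d!/\delta_d$. Let $A_0$ be the space of power series $f=\sum f_d$ in $(z,t)$ over $\mathbb K$, with $f_d$ homogeneous of degree $d$, for which all the norms

$$\|f\|_k=\sum_d w(2^kd)\,|f_d|_1$$

are finite. Since $w\ge1$ is nondecreasing, $w(2^k(d+e))\le w(2^{k+1}d)\,w(2^{k+1}e)$. Thus $\|fg\|_k\le\|f\|_{k+1}\|g\|_{k+1}$, and $A_0$ is a Fréchet algebra, continuously embedded in the algebra of entire functions.

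Let $A$ be its quotient by the closed ideal of functions vanishing on $Z\times\mathbb C$. Let $I\subset A$ be the closed ideal of functions vanishing on $Z\times\{0\}$, and let $x_0=z$. Then $F$ is a continuous real-linear functional on $A^n$.

Suppose that $x\in A_0^n$ represents a solution in $x_0+I^n$, so that $R(x)=0$. Let $x^{(d)}$ be its Taylor polynomial of degree $d$. On a polydisc of radius $M$,

$$|x-x^{(d)}|\le\|x\|_0\,\delta_d\,\sup_{e>d}M^e/e!=o(\delta_d).$$

Hence $R(x^{(d)})=o(\delta_d)$, while $|x^{(d)}|_1\le\|x\|_0$. By (2.5), $F(x)=\lim F(x^{(d)})=0$.

Thus (2.1) holds. However, $h=tV(z)$ belongs to $I^n$, $P'(x_0)h=0$ and $F(h)=1$. Therefore (2.3) is impossible, which completes the proof.

EXAMPLES. By uniformization, the only connected noncompact Oka curves are $\mathbb C$ and $\mathbb C\setminus\{0\}$. This decides Theorem 2.1 for all systems with $n-m=1$.

The rule fails for $x^3+y^3=1$. It does so already in $\mathcal O(\mathbb C)$, where all solutions are constant. For $x^2+y^2=1$ it holds in all m-convex algebras. It fails in the algebra of Theorem 2.2, because polynomial curves in this conic are constant. For the matrix equation $\det x=1$ it holds in all Fréchet algebras: the mappings $e^{tN}z$, with $N$ real and nilpotent, are polynomial sprays whose velocities span the tangent spaces.

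The closest earlier characterizations are Kusakabe's [9], [10] for Oka manifolds, and that of Lárusson and Truong [12] for algebraic subellipticity. Their conditions ask for sprays, entire curves or approximations. Condition (d) asks only that a polynomial which has a constrained local minimum at one specified point be stationary there.

## 3. Algebras in which the theorem holds for all constraints

We now fix a complex m-convex Fréchet algebra $A$, take $I=A$, and vary the constraint. By a *regular constraint with coefficients in* $A$ we mean an equation $P(x,c)=0$, where $c\in A^q$, the mapping $P\colon\mathbb C^n\times\mathbb C^q\to\mathbb C^m$ is entire, and $\partial_zP$ has rank $m$ on the zero set $Y$ of $P$.

Let $r(e)$ be the supremum of $|\chi(e)|$ over the continuous characters $\chi$ of $A$. Equivalently, $r(e)=\sup_k\lim_j\|e^j\|_k^{1/j}$. For $a\in A$ consider the linear subspace

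$$D_a=[e\in A\colon r(e)<\infty,\ r(ae)<\infty].$$

THEOREM 3.1. *The following conditions are equivalent.*

(a) *$D_a$ is dense in $A$ for every $a\in A$.*

(b) *For every regular constraint with coefficients in $A$ and every solution $x_0$, all elements of the kernel of $\partial_xP(x_0,c)$ are tangent directions.*

(c) *The multiplier rule holds for every problem* (2.1), (2.2) *with such a constraint.*

Proof. Assume (a). As in (ii), let $B$ be a holomorphic right inverse of $\partial_zP$ on $Y$, and let $\Pi$ be the corresponding projection. Solve $P(z+\Pi v+By,\gamma)=0$ for $y$ by the implicit function theorem. We obtain a holomorphic mapping $\sigma(z,\gamma,v)=z+\Pi v+By$ with

$$P(\sigma,\gamma)=0,\qquad\sigma(z,\gamma,0)=z,\qquad\partial_v\sigma(z,\gamma,0)=\Pi.\tag{3.1}$$

It is defined for $(z,\gamma)\in Y$ and $\max|v_i|<\delta(z,\gamma)$, where $\delta$ is positive and continuous.

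There are finitely many entire functions $\psi_j$ with $\max|\psi_j|\ge1/\delta$ on $Y$. Indeed, for each coordinate $\zeta$ take the two sums $\sum(\zeta/(k-\frac13))^{N_k}$, over even and over odd $k\ge1$, and adjoin a large constant function. If $N_k$ grows fast enough, then on $k\le|\zeta|\le k+1$ the $k$th term exceeds the rest of its sum by any prescribed amount.

We can therefore regard $\sigma$ as a mapping on the closed submanifold

$$P(z,\gamma)=0,\qquad u_{ij}=\psi_j(z,\gamma)v_i\tag{3.2}$$

of the domain $\mathbb C^{2n+q}\times[\max|u_{ij}|<1]$. Extend it holomorphically to this domain. The equations (3.2) have independent differentials on the submanifold, so they generate its ideal.

Let $h$ lie in the kernel, and let $e\in\bigcap_{i,j}D_{a_{ij}}$, where $a_{ij}=\psi_j(x_0,c)h_i$. For small $\tau$ we have $r(\tau ea_{ij})<1$. The Taylor series of the extension then converges in $A^n$ under the substitution

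$$z=x_0,\qquad\gamma=c,\qquad v=\tau eh,\qquad u_{ij}=\tau ea_{ij}.$$

These elements satisfy (3.2). By (3.1), we obtain a curve of solutions through $x_0$ with velocity $eh$.

The product of elements $e_{ij}\in D_{a_{ij}}$ belongs to the intersection above. By (a), we may thus let $e\to1$, and $h$ is a limit of tangent directions $h^{(j)}$. Let $\eta_j$ be their remainders. Choose $\tau_j\downarrow0$ such that $\|\eta_j(\tau)\|_j\le|\tau|/j$ for $|\tau|\le\tau_j$, and put

$$\eta(\tau)=\tau(h^{(j)}-h)+\eta_j(\tau)\quad\text{for }\tau_{j+1}<|\tau|\le\tau_j.$$

This proves (b), and (c) follows as in Theorem 2.1.

Assume (c). The unit disc has a proper holomorphic embedding in $\mathbb C^2$ [14]. Its image $\Delta$ is the zero set of an entire function $g$ with $dg\ne0$ on $\Delta$. Let $\theta$ be an entire extension of the inverse of the embedding. For $a\in A$, the system

$$g(x)=0,\qquad g(y)=0,\qquad\theta(y)=a\,\theta(x),\qquad x,y\in A^2,$$

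is a regular constraint. Applying characters, we see that $\theta(x)\in D_a$ for all its solutions.

Let $\lambda$ be a continuous linear functional vanishing on $D_a$. Then $F=\operatorname{Re}\lambda(\theta(x))$ has a constrained minimum at the constant solution with $\theta(x)=\theta(y)=0$. On the kernel of the linearized system, the variation of $\theta(x)$ is an arbitrary element of $A$. Hence (2.3) gives $\lambda=0$, and $D_a$ is dense. The theorem is proved.

Condition (a) holds in Banach algebras. It also holds in $C^\infty(M)$ for a noncompact manifold $M$, since $D_a$ then contains all functions of compact support. It fails in $\mathcal O(\mathbb C)$.

## Appendix

THEOREM 1. *Let $P$ be an entire mapping over $\mathbb K$ satisfying* (1.1), *and let $Z$ be Oka. Then every holomorphic vector field on $Z$ over $\mathbb K$ is the velocity of a spray over $\mathbb K$.*

For $\mathbb K=\mathbb C$ this is a known consequence of the Oka principle with jet interpolation [4]. We prove it for $\mathbb K=\mathbb R$. The only property of the Oka manifold $Z$ which we use is the following ([4], Theorem 5.4.4).

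(O) *Let $M$ be a compact holomorphically convex subset of a Stein manifold. Every continuous mapping of that manifold into $Z$ which is holomorphic near $M$ is a uniform limit on $M$ of globally defined holomorphic mappings into $Z$.*

The mapping $(z,y)\mapsto z+B(z)y$ is biholomorphic near the zero section of $Z\times\mathbb C^m$. The first component of its inverse is a real holomorphic retraction $\rho$ of a neighborhood of $Z$ onto $Z$, and $\rho'=\Pi$ on $Z$.

Put $X=Z\times\mathbb C\subset\mathbb C^{n+1}$, with points $x=(z,t)$. A *box* is a product of nondegenerate rectangles, centered at $0$, with sides parallel to the axes. For a compact box $K$, let $\mathcal S(K)$ be the set of real holomorphic mappings $S$ into $Z$, defined near $X\cap K$ in $X$, with $S(z,0)=z$. By $\mathbb B$ we denote a small open ball about $0$ in $\mathbb C^n$.

LEMMA 1. *Let $U$ be an open box, and let $u$ be one of the functions $\operatorname{Re}z_j$, $\operatorname{Im}z_j$, $\operatorname{Im}t$. For $0<r_1<r_2$ put $U_1=U\cap[|u|<r_2]$ and $U_2=U\cap[|u|>r_1]$. Let*

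$$\Phi^i_\nu\colon(X\cap U_i)\times\mathbb B\to Z,\qquad i=1,2,\quad\nu=1,2,\dots,$$

*be real holomorphic mappings with $\Phi^i_\nu((z,0),0)=z$ whenever $(z,0)\in X\cap U_i$. Suppose that on $(X\cap U_1\cap U_2)\times\mathbb B$ both sequences converge locally uniformly to $\rho(f(x)+b)$, where $f$ is a holomorphic mapping into $Z$.*

*Then for every compact box $K\subset U$ and all large $\nu$ there is $S_\nu\in\mathcal S(K)$ with the following property. At each $x\in X\cap K$ we have $S_\nu(x)=\Phi^i_\nu(x,b)$ for some $i$ with $x\in U_i$ and some $|b|\le\varepsilon_\nu$, where $\varepsilon_\nu\to0$.*

Proof. Choose an open box $U'$ with $K\subset U'\Subset U$, and numbers $r_1<r_1'<r_2'<r_2$. Define $U_1',U_2'$ accordingly. Let $\mathcal H$ be the real Banach space, with the supremum norm, of bounded real holomorphic mappings $U_1'\cap U_2'\to\mathbb C^n$ which vanish where $t=0$. For $g\in\mathcal H$ we have $\sup|g/t|\le C\|g\|$, by the Schwarz lemma, or because $|t|>r_1$ if $u=\operatorname{Im}t$.

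Let $\zeta$ be the coordinate on which $u$ depends. Let $\chi(u)$ be smooth and even, equal to $1$ near $[|u|\le r_1']$ and to $0$ near $[|u|\ge r_2']$. Extend $(g/t)\,\partial\chi/\partial\bar\zeta$ by zero to $U'$, and let $v$ be its Cauchy transform in $\zeta$ over the corresponding rectangle. Then

$$L_1g=(1-\chi)g+tv,\qquad L_2g=-\chi g+tv$$

are holomorphic on $U_1'$ and $U_2'$, respectively. They are bounded by $C\|g\|$, vanish where $t=0$, and satisfy $L_1g-L_2g=g$. We symmetrize them.

On $(X\cap U_1\cap U_2)\times\mathbb B^2$ put

$$c_\nu(x,b_1,b_2)=\Pi(f(x))\big[b_1-b_2-\Phi^1_\nu(x,b_1)+\Phi^2_\nu(x,b_2)\big].$$

These mappings converge to a mapping $c$ which vanishes to the second order at $b_1=b_2=0$. Extend $c$ to the Stein set $(U_1\cap U_2)\times\mathbb B^2$, and subtract the terms of degree at most one in $(b_1,b_2)$. These terms vanish for $x\in X$.

By Theorem B and the open mapping theorem, the differences $c_\nu-c$ have extensions $e_\nu$ tending to zero locally uniformly. If $u$ depends on $z$, subtract from $e_\nu$ the mapping $e_\nu((z,0),0,0)$, which vanishes for $z\in Z$. After symmetrization we have real extensions $c_\nu\to c$, with $c=O(|b_1|^2+|b_2|^2)$ and with $c_\nu(x,0,0)=0$ where $t=0$.

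By Cauchy's estimates, for large $\nu$ the mapping

$$g\mapsto c_\nu(\cdot,L_1g,L_2g)$$

is a contraction, with constant $\frac12$, of a fixed small closed ball of $\mathcal H$. Its fixed point $g_\nu$ tends to zero. Put $\beta_i=L_ig_\nu$. Applying $\Pi(f(x))$ to the equation $\beta_1-\beta_2=c_\nu(x,\beta_1,\beta_2)$, we get

$$\Pi(f(x))\big[\Phi^1_\nu(x,\beta_1(x))-\Phi^2_\nu(x,\beta_2(x))\big]=0\quad\text{on }X\cap U_1'\cap U_2'.$$

Both values lie in $Z$ and tend uniformly to $f(x)$. The projection $\Pi(y)$ is injective on a neighborhood of $y$ in $Z$, whose size is uniform for $y$ in a compact set. The two values therefore agree for large $\nu$, and they define $S_\nu$ on $X\cap U'$.

LEMMA 2. *Let $K\subset K'$ be compact boxes. Every $S\in\mathcal S(K)$ is a uniform limit on $X\cap K$ of elements of $\mathcal S(K')$.*

Proof. Write $K=Q\times T$, where $T$ is the rectangle in the variable $t$. Choose a compact box $Q^+\times T^+$, containing $K$ in its interior, such that $S\in\mathcal S(Q^+\times T^+)$. It suffices to treat two cases.

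*Case* 1: $K'=Q\times T'$. Let $T''\supset T'$ be an open rectangle centered at $0$, with real section $(-R,R)$. Extend the function $t$ from $T$ to $T\cup[-R,R]$ continuously, by constants on the two remaining segments. Mergelyan's theorem and symmetrization give a real polynomial $\psi$, as close to $t$ on $T$ as we wish, with $\psi(0)=0$ and $\psi(T\cup[-R,R])\subset\operatorname{int}T^+$. For small $r_2$, it also maps the set

$$D=T\cup[\,|\operatorname{Re}t|\le R,\ |\operatorname{Im}t|\le r_2]$$

into $\operatorname{int}T^+$. Put

$$f(z,t)=S(z,\psi(t)),\qquad\Phi(x,b)=\rho(f(x)+b).$$

For small $\mathbb B$, the mapping $\Phi$ is real and holomorphic near $M=(Z\cap Q^+)\times D\times\overline{\mathbb B}$. This set is holomorphically convex in $X\times\mathbb C^n$, since $\mathbb C\setminus D$ is connected. The homotopy $\rho(S(z,s\psi(t))+sb)$, $0\le s\le1$, joins the projection onto $Z$ to $\Phi$. Replacing $s$ by a cut-off function, we extend $\Phi$ continuously from a neighborhood of $M$ to $X\times\mathbb C^n$. By (O), there are holomorphic $G_\nu\colon X\times\mathbb C^n\to Z$ converging to $\Phi$ uniformly on $M$.

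Apply Lemma 1 with $U=\operatorname{int}Q^+\times T''$, $u=\operatorname{Im}t$, $r_1=r_2/2$, $\Phi^1_\nu=\Phi$, and

$$\Phi^2_\nu(x,b)=\begin{cases}G_\nu(x,b)&\text{if }\operatorname{Im}t>r_1,\\[2pt]\overline{G_\nu(\bar x,\bar b)}&\text{if }\operatorname{Im}t<-r_1.\end{cases}$$

Both expressions tend to $\Phi$ uniformly on $M$. Hence we obtain $S_\nu\in\mathcal S(K')$ tending to $f$ on $X\cap K$, and $f$ is as close to $S$ there as we wish.

*Case* 2: $K'$ arises from $K$ by relaxing one inequality $|u|\le r$, where $u=\operatorname{Re}z_j$ or $\operatorname{Im}z_j$. Apply Case 1 repeatedly, starting from $Q^+\times T^+$, with summable errors and with rectangles exhausting $\mathbb C$. Passing to the limit, we may assume that $S$ is defined on $(Z\cap\operatorname{int}Q^+)\times\mathbb C$.

Choose an open box $U\supset K'$ and numbers $r<r_1<r_2$ such that the projection of $\overline{U_1}$ to the $z$-space lies in $\operatorname{int}Q^+$. In the projection of $\overline U$ to the $z_j$-plane, the sets $[|u|\le r]$ and $[r_1\le|u|\le r_2]$ form at most three disjoint compact convex sets. By Runge's theorem and symmetrization, there are real polynomials $\varphi_\nu$ tending uniformly to $1$ on the first set and to $0$ on the second. For small $\mathbb B$ put

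$$\Phi^1_\nu(x,b)=S\big(\rho(z+b),\ \varphi_\nu(z_j)\,t\big),\qquad\Phi^2_\nu(x,b)=\rho(z+b).$$

Lemma 1 applies with $f(z,t)=z$. Since $K$ does not meet $U_2$, the resulting $S_\nu\in\mathcal S(K')$ tend to $S$ on $X\cap K$.

Proof of Theorem 1. Let $V$ be a real holomorphic vector field, and let $Q$ be a compact box in $\mathbb C^n$. If $T$ is small, then $\rho(z+tV(z))$ belongs to $\mathcal S(Q\times T)$. Apply Lemma 2 along an exhausting sequence of boxes, with summable errors. The limit is a real spray. By Cauchy's estimates, its velocity is as close to $V$ on $Z\cap Q$ as we wish. Taking the columns of $\Pi$ for $V$, we see that the velocities of real sprays span every tangent space over $\mathbb C$.

The real sprays form a complete metric space under locally uniform convergence. Let $E$ be a proper complex subspace of some $T_{z_0}Z$. The real sprays whose velocity at $z_0$ lies outside $E$ form a nonempty open set. This set is dense: if $S_1$ belongs to it and $S$ does not, then $S_1(S(z,t),\varepsilon t)$ belongs to it for real $\varepsilon\ne0$, and tends to $S$ as $\varepsilon\to0$.

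Hence, given countably many points, $\dim Z$ applications of Baire's theorem yield finitely many real sprays whose velocities span the tangent spaces at all of them. Begin with one point in each component of $Z$. The velocities obtained span the tangent spaces outside an analytic subset of smaller dimension. Choose a point in each irreducible component of this subset, adjoin the corresponding sprays, and repeat.

After finitely many steps we have finitely many real sprays whose velocities span the tangent spaces everywhere. By Theorem B and symmetrization, every real holomorphic vector field is a combination of these velocities with real holomorphic coefficients. By (1.2), it is the velocity of a real spray, and the proof is complete.

Lemma 1 is a symmetric form of the method of gluing sprays (see [4]). The use of Runge polynomials in the spray parameter in Case 2 follows Kusakabe [9], [10]. Equivariant Oka principles were proved in [11] for holomorphic group actions, and in [1] for antiholomorphic involutions of Riemann surfaces without fixed points. Here the involution may have fixed points, and no symmetric approximation property of $Z$ is assumed.
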